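# Price of Distribution-Free Safety in Linear Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In safe linear best-arm identification, the agent starts at a small amplitude $\bar\gamma$ known to be safe and raises it as data accumulate. Existing guarantees rely on a noise model, and a biased sensor can break them. We show that randomized pulls ensure stage-wise safety under any noise process that does not react to the current pull, even an unbounded and adversarial one. We then determine what this protection costs when the noise is in fact Gaussian. At high confidence, for small $\bar\gamma$ and noise large relative to the safety margin, it replaces the dimension $d$ in the optimal sample complexity by a geometric quantity $\Phi$, with the same leading constant. We prove that $d\le\Phi\le d+26$ for every arm set, and that $\Phi=d$ exactly when the arms positively span the space. Even identical arms may have to be escalated at different speeds: on a basis, a common safety coefficient costs exactly $(1+\sqrt d)^2$.

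## 1 Introduction

In best-arm identification (BAI) for linear bandits, an agent samples feature vectors, observes noisy linear rewards, and stops once it can recommend a nearly optimal one. When the arms are drugs or electrical inputs, the experiments themselves must be harmless. Shang, Colin, Barlier and Cherkaoui (2023) model this with *partial pulls*. An arm $x$ is played at an amplitude $\gamma\in[0,1]$, and every pull must satisfy $\gamma x^\top\mu\ge-\eta$ for an unknown vector $\mu$. Their algorithm explores at a known safe amplitude $\bar\gamma$, then derives larger amplitudes from a least-squares confidence set.

The resulting guarantee requires the noise to be centered and sub-Gaussian with a known constant. Suppose there is one arm, that $\bar\gamma$ is already its largest safe amplitude, and that the safety sensor reads $\eta$ too high. The exploration data then look exactly as they would if $\mu=0$. After a long exploration the amplitude is raised, and every pull at the new amplitude is unsafe.

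We therefore ask: *can an algorithm remain safe when its noise model is wrong, and how much slower must it be when the model is right?*

Random assignment is the classical protection against an unknown baseline, and amplitude zero provides a placebo. This suggests a price of a factor 4, from giving the placebo half of the time, or of $(1+1/\sqrt d)^2$, from sharing one placebo group among $d$ arms. In high dimension the true price is smaller than both, because arms whose amplitudes grow at different speeds serve as controls for one another.

**Contributions.**

1. We give an algorithm that is safe and correct with no distributional assumption on the noise. Its sample complexity is logarithmic in $1/\bar\gamma$ and adapts to an unknown noise scale, with no moment condition (Theorem 2).
2. We identify the leading constant of the optimal sample complexity, $4R^2\eta^{-2}\,\Phi\,\log(1/\bar\gamma)\log(1/\delta)$, when the noise level $R$ is large relative to $\eta$. An agent that may trust the Gaussian model pays the same expression with $d$ in place of $\Phi$ (Theorem 3).
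3. We show that $\Phi-d$ is bounded by a universal constant and characterize when it vanishes. A common safety coefficient cannot achieve this bound (Theorem 4).

**Outline.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 presents the algorithms and their guarantees, and Section 5 gives examples. All proofs are in the Appendix.

## 2 Related Work

**Best-arm identification with safety constraints.** We use the model of Shang et al. (2023), whose forced-exploration length grows polynomially in $1/\bar\gamma$. For independent arms, Wang et al. (2022) update the amplitudes repeatedly and reduce this dependence to $2^{O(\sqrt{\log(1/\bar\gamma)})}$. Our Algorithm 1 borrows the form of their update. Their lower bound concerns an agent that may play every safe action from the start, so it does not measure the cost of escalation. Camilleri et al. (2022) and Das et al. (2026) constrain the recommendation but not the pulls. All of these works rely on a known noise model, as does the regret analysis of Amani et al. (2019).

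**Bandits with an unknown baseline.** Semiparametric bandits remove an adversarial baseline by centering randomized actions (Greenewald et al., 2017; Krishnamurthy et al., 2018). The covariance of the design then replaces its second moment, as it does here. Kim (2026) obtains nearly optimal BAI for bounded baselines and sub-Gaussian noise, using a design that gives half of its mass to an anchor arm and is analyzed up to a factor 4. That setting has no safety constraint, and its action set does not grow.

**Randomization inference.** Inference from random assignment goes back to Fisher (1935). Granichin (2004) and Campi and Weyer (2010) use random inputs to identify linear systems under arbitrary noise. Our estimator combines this idea with the loss of Huber (1964). The test martingale of Section 4.3 is due to Grünwald et al. (2022). The square-root allocation to a shared control is due to Dunnett (1955), and our staggered escalation is similar in spirit to stepped-wedge trials (Hussey and Hughes, 2007).

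**Lower bounds.** We use a change of measure as in Degenne and Koolen (2019), and the log-determinant potential familiar from Abbasi-Yadkori et al. (2011). Stopping the change of measure just before a risky action is also the method of Saligrama (2026) in safe control.

## 3 Problem Formulation

We write $\|x\|_A^2=x^\top Ax$ and $L=\log(1/\delta)$. A *design* is a probability distribution over actions, and $\mathrm{Cov}(\pi)$ is the covariance matrix of a design $\pi$.

### 3.1 Safe best-arm identification

The arms $\mathcal X=\{x_1,\dots,x_K\}$ are nonzero, span $\mathbb R^d$, and satisfy $\|x_k\|\le1$. The action set is $\mathcal A=\{\gamma x_k:\gamma\in[0,1],\,k\le K\}$. Playing $a_t$ reveals a reward and a safety signal,
$$r_t=a_t^\top\theta+\xi_t^{\rm r},\qquad s_t=a_t^\top\mu+\xi_t^{\rm s}.$$

Given a margin $\eta>0$, the safe set and its value are
$$\mathcal S=\{a\in\mathcal A:a^\top\mu\ge-\eta\},\qquad v^\star=\max_{a\in\mathcal S}a^\top\theta .$$
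The agent is given $\bar\gamma\in(0,1]$. The pair $(\theta,\mu)$ is *admissible* if $\bar\gamma\mathcal X\subseteq\mathcal S$. No norm bound on the parameters is assumed.

The agent stops at a time $\tau$ and recommends $\hat a\in\mathcal A$. It makes an *error* if some pull is unsafe, if $\hat a$ is unsafe, or if $\hat a^\top\theta<v^\star-\varepsilon$, where $\varepsilon>0$ is given.

### 3.2 Removing the noise model

At each round the agent uses its observations either to stop or to choose a design, from which it draws $a_t$. Let $\mathcal F_{t-1}$ denote the whole past.

**Assumption (exogeneity).** Given $\mathcal F_{t-1}$, the draw $a_t$ is independent of $\xi_t=(\xi^{\rm r}_t,\xi_t^{\rm s})$.

The noise may thus be chosen by an adversary who knows the parameters, the past and the current design, but not the current draw. Some restriction of this kind is unavoidable, since an adversary who sees $a_t$ can imitate any other parameter. The assumption does exclude noise whose variance depends on the dose actually given.

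An algorithm is **distribution-free $\delta$-valid** if its probability of error is at most $\delta$ for every admissible $(\theta,\mu)$ and every exogenous noise process.

Conditions on the noise will be used only to bound running times. The noise has *scale* $\sigma$ if each coordinate of $\xi_t$ lies in $[-\sigma,\sigma]$ with conditional probability at least $1/2$. Conditionally $R$-sub-Gaussian noise has scale $\sqrt2R$. Every i.i.d. noise has a finite scale.

### 3.3 The escalation dimension

If $\|\mu\|_A\le\eta$ for some $A\succ0$, then $|a^\top\mu|\le\eta$ for every $a$ in
$$\mathcal U(A)=\{\gamma x_k:\ \gamma\ge0,\ k\le K,\ \|\gamma x_k\|_{A^{-1}}\le1\}.$$

A *schedule* from $A_0\succ0$ is a finite sequence of durations $t_j>0$ and designs $\pi_j$ such that
$$\pi_j\text{ is supported on }\mathcal U(A_{j-1}),\qquad A_j=A_{j-1}+t_j\,\mathrm{Cov}(\pi_j).$$
Its duration is $\sum_jt_j$. It *reaches* $B$ if its last matrix is $\succeq B$. The **escalation dimension** of $\mathcal X$ is
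$$\Phi=\inf\Big\{\frac Tg:\ g>0,\text{ and some schedule of duration }T\text{ from }I\text{ reaches }e^gI\Big\}.$$

## 4 Distribution-Free Safe Best-Arm Identification

### 4.1 Estimation

Let $y_t=a_t^\top\nu^\star+\xi_t$ denote either of the two signals, and let $\psi$ clip real numbers to $[-1,1]$.

The procedure $\mathrm{Estimate}(\mathcal Z,h,\delta')$ takes a finite spanning set $\mathcal Z\subset\mathcal A$, an accuracy $h$ and a level $\delta'$. By the theorem of Kiefer and Wolfowitz (1960), there is a design $p$ on $\mathcal Z$ with at most $d(d+1)/2$ atoms whose second-moment matrix $\Sigma$ satisfies $\max_{z\in\mathcal Z}\|z\|_{\Sigma^{-1}}^2\le d$. For $i=0,1,\dots$, the procedure does the following.

1. Set $b=2^ih$, $\ \delta_i=\frac{\delta'}{2(i+1)(i+2)}$, $\ \beta^2=2d+4\log(1/\delta_i)$ and $n=1025\cdot4^id\beta^2$.
2. Form a list $(z_t)$ containing each $z$ exactly $\lceil np(z)\rceil$ times, and put $V=\sum_tz_tz_t^\top$. Play $a_t=B_tz_t$, where the $B_t\in\{0,1\}$ are fresh fair coins.
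3. Look for a zero $\hat\nu$ of
$$G(\nu)=\sum_t(2B_t-1)\,z_t\,\psi\Big(\frac{y_t-B_tz_t^\top\nu}{b}\Big).$$
This is a convex problem, because $-G$ is the gradient of a Huber loss plus a linear term.
4. Call $\nu$ *well fitted* if the rounds with $B_t=1$ and $|y_t-z_t^\top\nu|\le b/2$ satisfy $\sum z_tz_t^\top\succeq V/8$. If $\hat\nu$ exists and is well fitted, return it.

The output is *accurate* if $\max_{z\in\mathcal Z}|z^\top(\hat\nu-\nu^\star)|\le h$.

**Lemma 1.** *Under any exogenous noise, Estimate returns an inaccurate output with probability at most $\delta'$. If the noise has scale $\sigma$, then with probability at least $1-\delta'$ it returns an accurate output within*
$$O\Big(\Big(1+\frac{\sigma^2}{h^2}\Big)\,d\,\Big(d+\log\frac{2+\sigma/h}{\delta'}\Big)\Big)\ \text{ rounds.}$$

### 4.2 Safe best-arm identification

The algorithm keeps an amplitude $1/u_k$ for each arm. The operation $\mathrm{Update}(\kappa)$ runs Estimate on the safety signal with $\mathcal Z=\{x_k/u_k\}_k$ and $h=\kappa\eta$. From the output $\hat\mu$ it sets
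$$u_k\leftarrow\max\{1,\ -x_k^\top\hat\mu/\eta+\kappa u_k\}.$$

**Algorithm 1.** Let $J=\lceil\log_2(1/\bar\gamma)\rceil$ and start from $u_k=1/\bar\gamma$. Every call to Estimate has level $\delta/(J+2)$.

1. Run $\mathrm{Update}(1/4)$ a total of $J$ times.
2. Run Estimate on the reward, with $\mathcal Z=\{x_k/u_k\}_k$ and $h=\varepsilon/12$, to get $\hat\theta$. Put $\hat v=\varepsilon+3\max_k[x_k^\top\hat\theta/u_k]_+$.
3. Run $\mathrm{Update}(\varepsilon/(12\hat v))$.
4. Recommend the maximizer of $a^\top\hat\theta$ over $\{0\}\cup\{x_k/u_k\}_k$.

### 4.3 An accelerated exploration phase

To obtain the sharp constant, we first follow a nearly optimal schedule. This phase takes a nominal noise level $R$ and a slack $\alpha$ with $0<3\alpha<1-18\eta^2/R^2$. A wrong value of $R$ affects only its speed.

Let $\pi_0$ be uniform on $\{0\}\cup\bar\gamma\mathcal X$. Put $t_0=1$ and $A_0=\mathrm{Cov}(\pi_0)$, and write $\lambda_{\min}(A_0)=c_1\bar\gamma^2$. Fix a schedule from $I$ that reaches $e^gI$ in duration at most $(1+\alpha)\Phi g$. Concatenate copies $i=0,1,\dots$ of it, multiplying the actions of copy $i$ by $\sqrt{c_1}\,\bar\gamma e^{ig/2}$. This gives an infinite schedule $(t_j,\pi_j,A_j)_{j\ge1}$ from $A_0$.

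Let $f$ be the $N(0,R^2)$ density. For a round $t$ drawn from a design $\pi$, define
$$e_t(\nu)=\frac{f(s_t)}{\int f\big(s_t+(a-a_t)^\top\nu\big)\,\pi(da)}.$$
Let $E(\nu)$ be the product of these factors over all rounds played so far in step 2 below.

**Algorithm 2.** Set $\gamma'=\bar\gamma$ and $n_1=\dfrac{2R^2L}{\eta^2(1-18\eta^2/R^2-3\alpha)}$.

1. Get $\hat\mu$ from $\mathrm{Estimate}(\bar\gamma\mathcal X,\eta/3,\delta/3)$. If $\max_k|\bar\gamma x_k^\top\hat\mu|>2\eta/3$, go to step 3. Otherwise set $\mathcal C=\{\nu:\max_k|\bar\gamma x_k^\top\nu|\le\eta\}$.
2. For stages $j=0,1,\dots$, as long as $\pi_j$ is supported on $\mathcal A$:
   - Play $\lceil n_1t_j\rceil$ draws from $\pi_j$.
   - Remove from $\mathcal C$ every $\nu$ with $E(\nu)\ge3/\delta$.
   - If some $\nu\in\mathcal C$ has $\|\nu\|_{A_j}>\eta$, the stage *fails*, and we go to step 3.
   - Otherwise set $\gamma'\leftarrow\max\{\gamma',\min\{1,\lambda_{\min}(A_j)^{1/2}\}\}$.
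3. Run Algorithm 1 with initial amplitude $\gamma'$ and level $\delta/3$.

We make no claim about the computational cost of step 2.

### 4.4 Analysis

The first result holds at every confidence level.

**Theorem 2.** *Algorithm 1 is distribution-free $\delta$-valid. If the noise has scale $\sigma$, which the algorithm does not know, then with probability at least $1-\delta$,*
$$\tau\le C\,dH\Big(d+\log\frac{2H}{\delta}\Big),\qquad H=\Big(1+\frac{\sigma^2}{\eta^2}\Big)\log\frac2{\bar\gamma}+\frac{\sigma^2}{\varepsilon^2}\Big(1+\frac{(v^\star)^2}{\eta^2}\Big),$$
*where $C$ is a universal constant.*

The first term of $H$ is the cost of escalation, and it dominates as $\bar\gamma\to0$. The next result gives its leading constant.

**Theorem 3.** *Fix $\mathcal X,\theta,\mu,\eta,\varepsilon,R$ and $\zeta>0$, and write $\mathsf T=4R^2\eta^{-2}\log(1/\bar\gamma)$. There is a constant $c$, independent of $\bar\gamma$ and $\delta$, with the following property. For every $\bar\gamma$ that makes $(\theta,\mu)$ admissible, the bounds below hold with probability tending to one as $\delta\to0$.*

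*(a) Under i.i.d. $N(0,R^2I_2)$ noise, every family of distribution-free $\delta$-valid algorithms satisfies*
$$\tau/L\ \ge\ (1-\zeta)\,\Phi\,\mathsf T-c .$$

*(b) Let $R^2>18\eta^2$. Algorithm 2 is distribution-free $\delta$-valid. If its slack is small enough and the noise is conditionally $R$-sub-Gaussian, then*
$$\tau/L\ \le\ \frac{1+\zeta}{1-18\eta^2/R^2}\,\Phi\,\mathsf T+c .$$

*(c) If validity is required only under i.i.d. $N(0,R^2I_2)$ noise, then (a) holds with $d$ in place of $\Phi$, and a variant of Algorithm 2 attains the bound in (b) with $d$ in place of $\Phi$.*

Letting $\delta\to0$, then $\bar\gamma\to0$, then $\eta/R\to0$, the price of distribution-free safety is therefore exactly $\Phi/d$. It remains to evaluate $\Phi$.

The arms *positively span* $\mathbb R^d$ if every vector is a nonnegative combination of them. A schedule is *lock-step* if at each step there is a single $\gamma$ such that $\gamma\mathcal X\subseteq\mathcal U(A_{j-1})$ and $\pi_j$ uses only amplitudes at most $\gamma$.

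**Theorem 4.**

*(a) For every arm set, $\ d\le\Phi\le\min\{(1+\sqrt d)^2,\ d+26\}$.*

*(b) If the arms positively span $\mathbb R^d$, then $\Phi=d$. Otherwise $\Phi\ge4$, and $\Phi\ge d+\frac1{d-2}$ when $d\ge3$. The last bound is attained by $\{e_1,\pm e_2,\dots,\pm e_d\}$.*

*(c) For the canonical basis, $\Phi>d+1$. If only lock-step schedules are allowed, the infimum defining $\Phi$ equals $(1+\sqrt d)^2$.*

Thus the worst-case overhead $\Phi-d$ lies between 1 and 26 in every dimension, whereas lock-step escalation of a basis has overhead $2\sqrt d+1$.

## 5 Illustrations

The following values come from Theorems 3 and 4. No simulation is involved.

| Arm set | Trusted noise model | Distribution-free |
|---|---|---|
| One arm | $1$ | $4$ |
| Positively spanning | $d$ | $d$ |
| $\{e_1,\pm e_2,\dots,\pm e_d\}$, $d\ge3$ | $d$ | $d+\frac1{d-2}$ |
| Basis | $d$ | in $(d+1,\ d+26]$ |
| Basis, lock-step schedules | $d$ | $d+2\sqrt d+1$ |

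The schedule behind the bound $d+26$ uses no placebo. One fifth of the arms are pulled four times as often as the others, and their log-amplitudes grow four times as fast. These roles rotate among the arms. Randomizing between arms reveals only the contrasts $\gamma_k(t)\mu_k-\gamma_l(t)\mu_l$. Since the ratio $\gamma_k(t)/\gamma_l(t)$ between a fast and a slow arm changes over time, the contrasts determine $\mu$ itself.

The arms in the experiments of Shang et al. (2023) lie in the nonnegative orthant. For $d=3$ this gives $4\le\Phi<7.5$. Adding the single arm $-(1,1,1)/\sqrt3$ lowers $\Phi$ to $3$.

## 6 Conclusion

With partial pulls, stage-wise safety can be guaranteed by the agent's own randomization. When the noise is large relative to the margin, the escalation then costs as much as it would under a trusted model with at most 26 more dimensions. We have not determined the sharp constant when $R$ is comparable to or smaller than $\eta$, nor the exact value of $\Phi$ for a basis with $d\ge2$.

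## Appendix: Proofs

### A.1 Proof of Lemma 1

Fix an iteration $i$ and write $|v|_{\mathcal Z}=\max_{z\in\mathcal Z}|z^\top v|$. Since $V\succeq n\Sigma$, every $z\in\mathcal Z$ satisfies $\|z\|^2_{V^{-1}}\le d/n$.

**The score at the true parameter.** We have $G(\nu^\star)=\sum_t(2B_t-1)z_t\psi(\xi_t/b)$. By exogeneity, each sign is fair given the past and $\xi_t$. Hence
$$\mathbb E\exp\big(v^\top V^{-1/2}G(\nu^\star)\big)\le e^{\|v\|^2/2}\quad\text{for all }v.$$
Integrating over $v\sim N(0,I/2)$ gives $\mathbb E\exp(\|G(\nu^\star)\|^2_{V^{-1}}/4)\le2^{d/2}$. By Markov's inequality, with probability at least $1-\delta_i$,
$$\|G(\nu^\star)\|_{V^{-1}}\le\beta.\tag{1}$$
So (1) holds in all iterations with probability at least $1-\delta'/2$.

**A deterministic inequality.** Let $\nu$ be well fitted, $|v|_{\mathcal Z}=h/4$ and $s\ge1$. Then
$$v^\top\big(G(\nu)-G(\nu+sv)\big)\ \ge\ \frac{\|v\|_V^2}{8b}\ >\ \beta\|v\|_V.\tag{2}$$
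Indeed, rounds with $B_t=0$ contribute nothing. The other rounds contribute nonnegative terms that are nondecreasing in $s$, because $\psi$ is monotone. At $s=1$, a round with $B_t=1$ and residual at most $b/2$ stays in the linear range of $\psi$ and contributes $(z_t^\top v)^2/b$. This gives the first inequality. The second follows from $\|v\|_V\ge(h/4)\sqrt{n/d}>8b\beta$.

Consequently, if $\nu$ is well fitted and $\|G(\nu)-G(\nu')\|_{V^{-1}}\le\beta$, then $|\nu-\nu'|_{\mathcal Z}<h/4$. Taking $\nu=\hat\nu$ and $\nu'=\nu^\star$ proves the first claim.

**Termination.** Consider the first $i$ with $b\ge4\sigma$. Call a round *good* if $B_t=1$ and $|\xi_t|\le\sigma$. This has conditional probability at least $1/4$. By thinning, the good rounds contain a subset selected by i.i.d. Bernoulli$(1/4)$ variables.

The matrix Chernoff bound (Tropp, 2012) states that independent $d\times d$ matrices $0\preceq X_t\preceq rI$ with $\sum_t\mathbb EX_t=mI$ satisfy $\mathbb P(\lambda_{\min}(\sum_tX_t)\le m/2)\le de^{-m/(8r)}$. Apply it to the selected matrices $V^{-1/2}z_tz_t^\top V^{-1/2}$, with $m=1/4$ and $r=d/n$. We get $\sum_{\rm good}z_tz_t^\top\succeq V/8$, except with probability $de^{-n/(32d)}\le\delta_i\le\delta'/2$.

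On this event $\nu^\star$ is well fitted. By (1) and (2), $v^\top G(\nu^\star+v)<0$ whenever $|v|_{\mathcal Z}=h/4$. The convex function with gradient $-G$ therefore attains its minimum over $\{|\nu-\nu^\star|_{\mathcal Z}\le h/4\}$ in the interior, so $G$ has a zero.

Every zero is within $h/4$ of $\nu^\star$, by the consequence of (2). Its residuals on good rounds are at most $\sigma+h/4\le b/2$, so it is well fitted and the procedure returns. Each iteration uses at most $2n$ rounds, and summing the geometric series gives the bound. ∎

### A.2 Proof of Theorem 2

Put $\rho_k=\max\{1,-x_k^\top\mu/\eta\}$. The largest safe amplitude of arm $k$ is $1/\rho_k$, and initially $u_k\ge\rho_k$.

With probability at least $1-\delta$, no call returns an inaccurate output. On that event each $\mathrm{Update}(\kappa)$ gives
$$\rho_k\le u_k^{\rm new}\le\rho_k+2\kappa u_k .$$
All pulls and the recommendation are therefore safe.

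After step 1, $u_k\le2\rho_k+2^{-J}/\bar\gamma\le3\rho_k$. Step 2 then gives $|a^\top(\hat\theta-\theta)|\le\varepsilon/4$ for all $a\in\mathcal S$, and $v^\star\le\hat v\le3v^\star+2\varepsilon$.

After step 3, $u_k\le\rho_k(1+\varepsilon/(2\hat v))$. Some candidate in step 4 thus has value at least $v^\star-\varepsilon/2$. Choosing with $\hat\theta$ loses at most another $\varepsilon/2$.

For the running time, the factors $1+\sigma^2/h^2$ of the $J+2$ calls sum to $O(H)$. Each logarithm in Lemma 1 is $O(1+\log(2H/\delta))$. A union bound over the second claim of Lemma 1 completes the proof. ∎

### A.3 Elementary facts about schedules

A schedule from $A$ is also a schedule from any $A'\succeq A$. Applying an invertible map $M$ to the actions, and $A\mapsto MAM^\top$ to the matrices, gives a schedule for $M\mathcal X$. In particular, schedules can be dilated.

**Lemma 5.**

*(i) If a schedule of duration $T$ from some $A\succ0$ reaches $e^gA$ with $g>0$, then $\Phi\le T/g$. Hence $\Phi$ is invariant under invertible linear maps.*

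*(ii) For a finitely supported design $\pi$ on the rays $\mathbb R_+x_k$ with invertible covariance,*
$$\Phi\le\Gamma(\pi):=\max_{a\in\operatorname{supp}\pi}\|a\|^2_{\mathrm{Cov}(\pi)^{-1}}.$$

*Proof.* (i) Dilate so that $A\preceq I$. Concatenate $n$ copies, dilating copy $i=0,\dots,n-1$ by $e^{ig/2}$. This is a schedule from $I$ that reaches $e^{ng}\lambda_{\min}(A)I$. Let $n\to\infty$.

(ii) Start from $A=\Gamma(\pi)\mathrm{Cov}(\pi)$. One step with design $\pi$ and duration $t$ multiplies $A$ by $1+t/\Gamma(\pi)$. Apply (i) and let $t\to0$. ∎

Consider a step whose design $\pi_j$ has mean $\bar a_j$. Concavity of $\log\det$ gives
$$\log\frac{\det A_j}{\det A_{j-1}}\le t_j\Big(\mathbb E_{\pi_j}\|a\|^2_{A_{j-1}^{-1}}-\|\bar a_j\|^2_{A_{j-1}^{-1}}\Big)\le t_j\Big(1-\|\bar a_j\|^2_{A_{j-1}^{-1}}\Big).\tag{3}$$

### A.4 Proof of Theorem 4

Throughout, $T$ is the duration of a schedule from $I$ that reaches $e^gI$.

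**Part (a).** Summing (3) gives $dg\le T$, so $\Phi\ge d$.

Adding arms cannot increase $\Phi$. By linear invariance, it suffices to prove the upper bounds for the canonical basis.

Put mass $p_0=1/(1+\sqrt d)$ on $0$ and mass $p_1=1/(d+\sqrt d)$ on each $e_k$. The inverse covariance is $I/p_1+\mathbf 1\mathbf 1^\top/p_0$. Lemma 5 gives
$$\Phi\le1/p_1+1/p_0=(1+\sqrt d)^2 .$$
This is at most $d+26$ when $d\le156$.

*Two speeds.* Let $d\ge157$. Let $p$ be the probability vector proportional to 4 on $\lceil d/5\rceil$ fast arms and to 1 on the other arms. Then $\max_kp_k\le5/(2d)$, and the total mass $m$ of the fast arms lies in $[0.5,0.51]$. Define
$$P=\operatorname{diag}(p),\qquad Q_{kl}=\frac{2p_kp_l}{p_k+p_l}.$$

The matrix $Q$ is constant on each of its four blocks. In the orthonormal pair formed by the normalized indicators of the two groups, it equals
$$\begin{pmatrix}m&\frac45\sqrt{m(1-m)}\\[2pt] \frac45\sqrt{m(1-m)}&1-m\end{pmatrix},$$
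and it vanishes on their orthogonal complement. This $2\times2$ matrix has trace 1 and determinant
$$\tfrac9{25}m(1-m)>0.089>\tfrac5{52}\cdot\tfrac{47}{52}.$$
Hence $0\preceq Q\preceq\frac{47}{52}I$, and so $(I-Q)^{-1}\preceq I+\frac{52}5Q$.

Put $\beta=1+26/d$ and $B=\beta(I-Q)\succ0$. Since $Q_{kk}=p_k$ and $PQ+QP=2pp^\top$, we obtain
$$(B^{-1})_{kk}\le1\ \text{ for all }k,\qquad \frac{PB+BP}{2\beta}=P-pp^\top.\tag{4}$$

Given a diagonal matrix $D\succ0$, set
$$M_t=(2\beta)^{-1/2}D^{1/2}e^{Pt/(2\beta)},\qquad A(t)=M_tBM_t .$$
Let $\pi(t)$ put mass $p_k$ on $M_te_k$, which lies on the $k$-th ray. By (4), $\pi(t)$ is supported on $\mathcal U(A(t))$, and $A'(t)=\mathrm{Cov}(\pi(t))$. Moreover $A(0)\preceq D/2$.

Now start from $D$ and use the designs $\pi(\cdot)$ at the left endpoints of a fine partition of $[0,t]$. The initial slack $D/2$ exceeds the error of every partial Riemann sum, so the matrices dominate $A(\cdot)$ at every partition point. We thus have a schedule of duration $t$ from $D$ that reaches $c_0De^{Pt/\beta}$, where $c_0=\lambda_{\min}(B)/(2\beta)$.

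*Rotation.* Run this construction $d$ times in succession, once for each cyclic shift of $p$. The shifted matrices $P$ sum to $I$. We obtain a schedule of duration $dt$ from $I$ that reaches $c_0^de^{t/\beta}I$. Letting $t\to\infty$ gives $\Phi\le d\beta=d+26$.

**Part (b).** Suppose the arms positively span $\mathbb R^d$. We show by induction on $d$ that $\inf_\pi\Gamma(\pi)\le d$.

Take a minimal positively dependent subset of the arms and rescale it so that $y_0+\dots+y_m=0$. By minimality, this is its only linear relation up to scale, so it spans a subspace $U$ of dimension $m\ge1$. The uniform design on the $y_i$ is centered. Every permutation of the $y_i$ is induced by a linear map of $U$, so their squared norms in the inverse covariance on $U$ are equal. These norms average to $m$, so each equals $m$. If $m=d$, we are done.

Otherwise, the nonzero projections of the arms onto $U^\perp$ positively span $U^\perp$. By induction there is a design $\pi'$ on the rays whose projection $\pi''$ has $\Gamma(\pi'')$ arbitrarily close to $d-m$. Consider
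$$\pi_s=\tfrac md\,\mathrm{Unif}\{y_i/s\}+\tfrac{d-m}d\,\pi'.$$
The map that multiplies $U$ by $s$ and fixes $U^\perp$ preserves $\Gamma$. As $s\to0$, the image of $\pi_s$ converges atom by atom to $\frac md\mathrm{Unif}\{y_i\}+\frac{d-m}d\pi''$. The covariance of a mixture dominates the mixture of the covariances, which here is block diagonal and invertible. Therefore
$$\limsup_{s\to0}\Gamma(\pi_s)\le\max\Big\{d,\ \frac d{d-m}\Gamma(\pi'')\Big\}.$$
This completes the induction, and Lemma 5 gives $\Phi=d$.

Suppose now that the arms do not positively span. Then some $\omega\ne0$ has $\omega^\top x_k\ge0$ for all $k$. Under $\pi_j$, the variable $\omega^\top a/\|\omega\|_{A_{j-1}}$ lies in $[0,1]$. Its mean $m_j$ is at most $\|\bar a_j\|_{A_{j-1}^{-1}}$, and its variance is at most $m_j(1-m_j)$. So step $j$ increases $\log\|\omega\|_A^2$ by at most $t_jm_j(1-m_j)$.

Let $\bar m=\sum_jt_jm_j/T$. Summing this bound and (3), and applying Jensen's inequality, gives
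$$\frac gT\le\min\Big\{\bar m(1-\bar m),\ \frac{1-\bar m^2}d\Big\}.$$
The first term is at most $1/4$. For $d\ge3$, use the first term if $\bar m\le1/(d-1)$ and the second otherwise. In both cases $g/T\le(d-2)/(d-1)^2$, that is, $T/g\ge d+\frac1{d-2}$.

For equality, put mass $1/(d-1)$ on $e_1$ and spread the rest uniformly over $\pm e_2,\dots,\pm e_d$. The covariance is $\frac{d-2}{(d-1)^2}I$, and Lemma 5 applies.

**Part (c).** For $d=1$, parts (a) and (b) give $\Phi=4$. Let $d\ge2$.

A design on the nonnegative coordinate rays has nonpositive off-diagonal covariances. So each $A_j$ is positive definite with nonpositive off-diagonal entries. By a Neumann series, its inverse is entrywise nonnegative.

Fix a step and put $m_k=\mathbb E[\|a\|_{A_{j-1}^{-1}};\ a\text{ on ray }k]$ and $s=\sum_km_k\le1$. The first bracket in (3) is at most
$$s-\sum_km_k^2\le s-\frac{s^2}d\le1-\frac1d .$$
Hence $\Phi\ge d^2/(d-1)>d+1$.

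The first design in part (a) yields lock-step schedules, so only the lock-step lower bound remains. Put
$$q=\frac1{1+\sqrt d},\qquad \Pi=\frac{\mathbf 1\mathbf 1^\top}d,\qquad W=\Pi+q^2(I-\Pi).$$
Then $\operatorname{tr}W^{1/2}=\sqrt d$. If $\gamma e_k\in\mathcal U(A)$ for all $k$, the Cauchy–Schwarz inequality gives
$$\gamma^2\operatorname{tr}A^{-1}\le d=(\operatorname{tr}W^{1/2})^2\le\operatorname{tr}(WA)\operatorname{tr}A^{-1}.$$

The points $0,\gamma e_1,\dots,\gamma e_d$ all lie at $W$-distance $\gamma q$ from $\gamma(1-q)\mathbf 1/d$. Any design $\pi$ with amplitudes at most $\gamma$ therefore satisfies
$$\operatorname{tr}(W\,\mathrm{Cov}(\pi))\le\gamma^2q^2\le q^2\operatorname{tr}(WA).$$
So step $j$ multiplies $\operatorname{tr}(WA)$ by at most $e^{q^2t_j}$, and $g\le q^2T$. ∎

### A.5 Proof of Theorem 3(a)

Fix $\alpha\in(0,1/3]$, and fix $\gamma_0\in(0,1]$ with $\gamma_0\|\mu\|\le\alpha\eta$. We may assume $\bar\gamma\le\gamma_0$, since otherwise the claim holds for $c$ large enough. Set
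$$n_0=\frac{2R^2L}{(1+4\alpha)^2\eta^2},\qquad T=2\Phi\log\frac1{\bar\gamma},\qquad n=\lfloor Tn_0\rfloor .$$
After the algorithm stops, we let it play $0$.

**Step 1: a schedule built from the run.** Start from the matrix $16\bar\gamma^2I$. Call $a_t$ *certified* if $a_t\in\mathcal U(A_{t-1})$. Let $\tilde a_t=a_t$ in that case, and $\tilde a_t=0$ otherwise. Let $\bar a_t$ and $\Sigma_t$ be the mean and covariance of $\tilde a_t$ given the past. Round $t$ adds $\Sigma_t/n_0$ to the matrix, which is a schedule step of duration $1/n_0$.

We also insert extra steps, at most one per arm. As soon as $\gamma_0x_k\in\mathcal U(A)$ for the current matrix $A$, we add $x_kx_k^\top$. This is a schedule step of duration $4/\gamma_0^2$, with the uniform design on $\{0,\gamma_0x_k\}$. After it, every action on arm $k$ is certified.

Let $A_t$, for $t\ge0$, be the matrix after round $t$ and all extra steps then available. It is a function of the observed history. For $t\le n$,
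$$16\bar\gamma^2I\preceq A_t\preceq(16+T+K)I.\tag{5}$$

**Step 2: change of measure.** Fix $\Delta$ with $\|\Delta\|\le\eta/(2\bar\gamma)$, and fix one of the two signals. Define an alternative environment by adding $\Delta$ to the parameter of that signal and adding $-\bar a_t^\top\Delta$ to its Gaussian noise at round $t$. This noise is exogenous. The parameter is admissible, because $\bar\gamma(\|\mu\|+\|\Delta\|)\le\eta$.

Let $\mathcal E_\Delta$ be the event that, for some $t\le n$:

- the first $t$ actions are certified;
- $\|\Delta\|_{A_t}\le(1+3\alpha)\eta$;
- the next move, whether a pull or a recommendation, is an error in the alternative.

We claim that $\mathbb P(\mathcal E_\Delta)\to0$. While all actions are certified, the log-likelihood ratio of the true environment to the alternative equals
$$\ell_t=\frac1{R^2}\sum_{i\le t}\Big(\frac{v_i^2}2-v_i\xi_i\Big),\qquad v_i=(\tilde a_i-\bar a_i)^\top\Delta,$$
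where $\xi_i$ is the true noise of the chosen signal.

The compensator of $\ell_t$ is at most $n_0\|\Delta\|_{A_t}^2/(2R^2)$. The martingale increments have variance bounded independently of $\delta$. By Doob's inequality, the martingale part is $O_{\mathbb P}(\sqrt L)$ uniformly over $t\le n$.

Fix $\kappa$ with $\big(\frac{1+3\alpha}{1+4\alpha}\big)^2<\kappa<1$. Outside an event of probability $o(1)$, we have $\ell_t\le\kappa L$ at the first $t$ witnessing $\mathcal E_\Delta$. The next move has the same conditional law in both environments. Validity in the alternative thus gives
$$\mathbb P(\mathcal E_\Delta)\le e^{\kappa L}\delta+o(1)\to0.$$

Take a finite net of the ball $\|\Delta\|\le\eta/(2\bar\gamma)$, with mesh below $\min\{1/2,\ \alpha\eta/\sqrt{16+T+K}\}$. It does not depend on $\delta$. With probability tending to one, $\mathcal E_\Delta$ fails for every net point and both signals. We work on this event. By (5), every $\Delta$ with $\|\Delta\|_{A_t}\le(1+2\alpha)\eta$ lies in the ball, and its nearest net point has $A_t$-norm at most $(1+3\alpha)\eta$.

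**Step 3: the first $n$ actions are certified.** Suppose $a_{t+1}=\gamma x_k$ is the first that is not. Because of the extra steps, $\gamma_0x_k\notin\mathcal U(A_t)$. So $a=\min\{\gamma,\gamma_0\}x_k$ has $\|a\|_{A_t^{-1}}>1$. Put
$$\Delta=-(1+2\alpha)\eta\,\frac{A_t^{-1}a}{\|a\|_{A_t^{-1}}}.$$
Then $\|\Delta\|_{A_t}=(1+2\alpha)\eta$. Its nearest net point $\Delta'$ satisfies
$$a^\top(\mu+\Delta')<\alpha\eta-(1+2\alpha)\eta+\alpha\eta=-\eta .$$
Thus $a$, and hence $a_{t+1}$, is unsafe for $\mu+\Delta'$. So $\mathcal E_{\Delta'}$ occurs, a contradiction.

**Step 4: stopping requires a large matrix.** The regret $\mathrm{reg}(\theta')=\max_{a\in\mathcal S}(a-\hat a)^\top\theta'$ is 2-Lipschitz in $\theta'$. The set $\mathcal S$ contains $0$ and $\gamma_0\mathcal X$, so every unit vector $\omega$ satisfies
$$\mathrm{reg}(\theta+\rho\omega)+\mathrm{reg}(\theta-\rho\omega)\ge\rho\gamma_0\max_k|x_k^\top\omega|-4\|\theta\| .$$
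Since the arms span, we can choose $\rho$, independent of $\bar\gamma$ and $\delta$, so that the right side is always at least $2\varepsilon+2$.

Suppose $\tau\le n$ and $\|\rho\omega\|_{A_\tau}\le\eta$ for some unit $\omega$. One of $\theta\pm\rho\omega$ has regret at least $\varepsilon+1$. The corresponding net point $\Delta'$ has $\mathrm{reg}(\theta+\Delta')>\varepsilon$, so $\mathcal E_{\Delta'}$ occurs for the reward signal, a contradiction. Hence $\tau\le n$ implies $A_\tau\succeq(\eta/\rho)^2I$.

**Conclusion.** If $\tau\le n$, we have a schedule of duration at most $\tau/n_0+4K/\gamma_0^2$ from $16\bar\gamma^2I$ that reaches $(\eta/\rho)^2I$. By dilation and the definition of $\Phi$,
$$\frac\tau{n_0}\ge\Phi\log\frac{\eta^2}{16\rho^2\bar\gamma^2}-\frac{4K}{\gamma_0^2}.$$
If $\tau>n$, then $\tau/n_0\ge T$. In both cases $\tau/L\ge(1+4\alpha)^{-2}\Phi\mathsf T-c$. Choosing $\alpha$ small completes the proof. ∎

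### A.6 Proof of Theorem 3(b)

**Validity.** At the true parameter,
$$e_t(\mu)=\frac{f(\xi^{\rm s}_t+a_t^\top\mu)}{\int f(\xi_t^{\rm s}+a^\top\mu)\,\pi(da)} .$$
By exogeneity, this has mean one given the past and $\xi_t$. So $E(\mu)$ is a nonnegative martingale. By Ville's inequality, it ever reaches $3/\delta$ with probability at most $\delta/3$.

Suppose it does not, and that step 1 is accurate. If step 2 is entered, then $\mu\in\mathcal C$ throughout. Stage 0 is safe by admissibility. Each stage $j$ that does not fail certifies $\|\mu\|_{A_j}\le\eta$, so both $\pi_{j+1}$ and the updated $\gamma'$ are safe. Theorem 2 accounts for the remaining $\delta/3$.

From now on, the constants $c_i$ are positive and independent of $\bar\gamma$ and $\delta$.

**Length of steps 1 and 2.** By Lemma 1, step 1 takes at most $c_2L$ rounds with probability tending to one.

The actions of copy $i$ scale as $\bar\gamma e^{ig/2}$. So at most $2g^{-1}\log(1/\bar\gamma)+c_3$ copies are started before the schedule leaves $\mathcal A$. For small $\delta$, step 2 therefore takes at most
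$$n_1\big(2(1+\alpha)\Phi\log(1/\bar\gamma)+c_4\big)\tag{6}$$
rounds. The bound on the number of stages does not depend on $\delta$.

It remains to show that the final $\gamma'$ is bounded below independently of $\bar\gamma$. This is immediate if $\bar\gamma\|\mu\|>\alpha\eta$. Otherwise an accurate step 1 leads to step 2, and we continue as follows.

**Growth of the test.** Consider a round whose design $\pi$ has mean $\bar a$ and covariance $\Sigma$. Suppose $|a^\top\nu|\le\eta$ and $|a^\top\mu|\le\eta$ on its support. We claim that
$$\mathbb E[\log e_t(\nu)\mid\mathcal F_{t-1}]\ge\frac1{R^2}\Big[\Big(\frac12-\frac{9\eta^2}{R^2}\Big)\nu^\top\Sigma\nu-\nu^\top\Sigma\mu\Big].\tag{7}$$

Rescale so that $R=1$. Let $a'$ be an independent draw from $\pi$, and put
$$u=(a_t-\bar a)^\top\nu,\qquad u'=(a'-\bar a)^\top\nu,\qquad m=a_t^\top\mu,\qquad y=m+\xi^{\rm s}_t-u .$$
Then
$$e_t(\nu)=\frac{\exp(-uy-u^2/2)}{\mathbb E_{a'}\exp(-u'y-u'^2/2)} .$$
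The logarithm of the numerator has conditional mean $\frac12\nu^\top\Sigma\nu-\nu^\top\Sigma\mu$.

By exogeneity and sub-Gaussianity, the denominator has conditional mean at most $\mathbb Ee^{u'(u-m)}$. Here $u'$ is centered and independent of $u-m$. Also $|u-m|\le3\eta$ and $|u'(u-m)|\le6\eta^2\le1$. Using $e^x\le1+x+x^2$ on $[-1,1]$, this mean is at most $1+9\eta^2\nu^\top\Sigma\nu$. Jensen's inequality now gives (7).

**Stages with $\|\mu\|_{A_j}\le\alpha\eta$ do not fail.** Let $D_j$ be the set of $\nu$ such that $\|\nu\|_{A_j}\ge\eta$ and $|a^\top\nu|\le\eta$ on the supports of $\pi_0,\dots,\pi_j$. It is deterministic and compact. If stage $j$ is reached, any $\nu$ that could make it fail lies in $D_j$. We also have $|a^\top\mu|\le\eta$ on these supports.

Sum (7) over the rounds up to the end of stage $j$, and use $\nu^\top A_j\mu\le\alpha\|\nu\|_{A_j}^2$. Uniformly over $\nu\in D_j$, the compensator of $\log E(\nu)$ is at least
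$$\frac{n_1\eta^2}{R^2}\Big(\frac12-\frac{9\eta^2}{R^2}-\alpha\Big)-O(1)=\frac{1-18\eta^2/R^2-2\alpha}{1-18\eta^2/R^2-3\alpha}\,L-O(1),$$
where the $O(1)$ comes from rounding the stage lengths. The coefficient of $L$ exceeds one.

The function $\log e_t(\cdot)$ vanishes at $0$. On any fixed ball it is Lipschitz with constant $O(1+|\xi^{\rm s}_t|)$. The martingale part of $\log E(\nu)$ therefore has variance $O(L)$ at each $\nu$, and a Lipschitz constant of mean $O(L)$. Chebyshev's inequality on arbitrarily fine finite nets shows that it is $o_{\mathbb P}(L)$ uniformly on $D_j$. So the probability that stage $j$ is reached and fails tends to zero.

**The final amplitude.** Let $j$ be the last stage played. With probability tending to one, either $\|\mu\|_{A_j}>\alpha\eta$, or $\pi_{j+1}$ uses an amplitude above 1 on some arm $k$. In the second case $\lambda_{\max}(A_j)\ge\|x_k\|^2$. In both cases $\lambda_{\max}(A_j)\ge c_5$.

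Count stage 0 as part of copy 0. By construction and a geometric sum, every stage $l$ in copy $i$ satisfies
$$c_1\bar\gamma^2e^{ig}I\preceq A_l\preceq c_6\bar\gamma^2e^{ig}I .$$
If $j=0$, this bounds $\bar\gamma$ from below. If $j\ge1$, it bounds $\lambda_{\min}(A_{j-1})$ from below, and stage $j-1$ did not fail. Hence $\gamma'\ge c_7$.

By Theorem 2, step 3 then takes at most $c_8L$ rounds with probability tending to one. Adding this to (6) and choosing $\alpha$ small proves the claim. ∎

### A.7 Proof of Theorem 3(c)

Replace the covariance by the second-moment matrix in the definition of a schedule. Inequality (3) without its mean term shows that the resulting constant is at least $d$. Lemma 5, applied to the uniform design on a basis, shows that it is at most $d$.

For the lower bound, repeat Section A.5 with $\bar a_t=0$ and with $\Sigma_t$ the conditional second moment of $\tilde a_t$. An extra step now plays $\gamma_0x_k$ for duration $1/\gamma_0^2$. All alternatives have i.i.d. $N(0,R^2I_2)$ noise, so validity under that noise suffices.

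For the upper bound, run Algorithm 2 with second-moment schedules and with $e_t(\nu)=f(s_t)/f(s_t-a_t^\top\nu)$. Under the Gaussian model, $E(\mu)$ is again a nonnegative martingale. With $\Sigma$ the second moment, the conditional mean of $\log e_t(\nu)$ equals $R^{-2}(\frac12\nu^\top\Sigma\nu-\nu^\top\Sigma\mu)$. So (7) holds, and the rest of Section A.6 is unchanged. ∎
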